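\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\mex}{mex}
\newcommand{\imark}{i\textsc{-Mark}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\G}{{\mathcal G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Undecidability and recurring patterns in the game $\imark$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Sopena's impartial game $\imark(S,D)$, two players take turns decreasing a natural number, either by subtracting an element of $S$ or by dividing it exactly by an element of $D$. Whoever cannot move loses. Nivasch and Rubinstein (2025) gave polynomial-time algorithms for the Grundy values of $\imark(\{1\},\{d_1,d_2\})$, leaving open whether these values follow a precise pattern.

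We prove a dichotomy for the games $\imark(\{1\},\{2,d\})$, $d\ge 3$. If $d$ is a power of $2$, the Grundy sequence is $2$-automatic. For every other $d$, the Grundy function and addition define multiplication, so their first-order theory is undecidable and the sequence is not automatic in any base. For $\imark(\{1\},\{2,3\})$ this holds already for the set of losing positions. We also show that, in this last game, every arithmetic progression contains one on which the Grundy function is constant, and we characterize the blocks of values that occur with bounded gaps. In particular, the value $3$ occurs with bounded gaps, which settles a problem of Friman and Nivasch (2021).
\end{abstract}

\section{Introduction}

Let $S$ and $D$ be finite sets of positive integers with $1\notin D$. Sopena's game $\imark(S,D)$ \cite{Sopena} is played on the set $\N=\{0,1,2,\ldots\}$. A move replaces the current number $n$ by $n-s$, where $s\in S$ and $s\le n$, or by $n/d$, where $d\in D$ divides $n$ and $n>0$. Two players move alternately, and a player who is unable to move loses.

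For example, in $\imark(\{1\},\{2,3\})$ one may subtract $1$, halve, or divide by $3$, so from $12$ one can move to $11$, $6$, or $4$. The winner from any single position of this game can be found in polynomial time \cite{NR}. We will see that, nevertheless, every first-order statement of number theory can be rewritten as a statement about addition and the losing positions of this game.

\subsection{Grundy values, automata, and definability}

The positions reachable from $n$ in one move are its \emph{followers}, and those reachable by dividing are its \emph{division followers}. The \emph{Grundy value} of $n$ is $\G(n)=\mex\{\G(m): m\text{ is a follower of }n\}$, where $\mex A=\min(\N\setminus A)$. We say that $n$ is $P$ if $\G(n)=0$, and that $n$ is $N$ otherwise. Thus $n$ is $P$ if and only if all its followers are $N$. The $P$-positions are those from which the player to move loses, and the Grundy values determine the winner in sums of games \cite{WW}.

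A sequence or a set is \emph{$k$-automatic} if a finite automaton computes its $n$th term, or decides whether it contains $n$, from the base-$k$ digits of $n$. A relation on $\N$ is \emph{definable from} some given sets and functions if it can be expressed by a first-order formula that uses these and addition, with variables ranging over $\N$. Order, constants, and congruences to a fixed modulus can all be expressed with addition alone.

For $n\ge1$ let $V_k(n)$ be the largest power of $k$ that divides $n$. By the B\"uchi--Bruy\`ere theorem (see \cite{BHMV}), the $k$-automatic sets are exactly those definable from $V_k$, and the first-order theory of $(\N,+,V_k)$ is decidable. Hence, when a game has an automatic Grundy sequence, all first-order claims about it can be settled mechanically. The same is true in any numeration system whose valid representations and addition relation are recognized by finite automata. This method has been applied to Wythoff's game and its variants, using Fibonacci numeration \cite{MRRW,RR}. In contrast, the theory of $(\N,+,\times)$ is undecidable.

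\subsection{\boldmath Previous work on $\imark$}

Sopena \cite{Sopena} and Friman and Nivasch \cite{FN} found explicit descriptions of the Grundy sequences of several families of games with one divisor. Friman and Nivasch also studied $\imark(\{1\},\{2,3\})$, whose sequence appeared to be chaotic. They proved that each of the values $0$, $1$, $2$ \emph{occurs with bounded gaps}, meaning that it occurs in every sufficiently long interval. They left open the same statement for the value $3$, as well as a more precise characterization of the sequence.

Nivasch and Rubinstein \cite{NR} introduced a convergence technique, which computes $\G(n)$ in time polynomial in $\log n$ for every game $\imark(\{1\},\{d_1,d_2\})$. As they point out, it does not yield a precise pattern like those known for one divisor. The problem about the value $3$ also remained open.

Outside $\imark$, undecidability is known for impartial games on several heaps, by work of Fink \cite{Fink} and of Larsson and W\"astlund \cite{LW}. In those results the rules are constructed so as to simulate a computation.

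\subsection{Our results}

We prove that, if $d\ge3$ is not a power of $2$, then multiplication is definable from the Grundy function of $\imark(\{1\},\{2,d\})$. Hence these games, with one heap and at most three moves from each position, have undecidable first-order theories. No finite automaton computes their Grundy values in any numeration system of the kind described above. For $d=3$, and only for $d=3$, the $P$-positions suffice. If $d$ is a power of $2$, the Grundy sequence is $2$-automatic (Theorem \ref{thm_main}).

We also find a strong form of regularity in $\imark(\{1\},\{2,3\})$. Every arithmetic progression contains a progression on which $\G$ is constant, and the blocks that occur with bounded gaps are exactly those that appear in an explicit auxiliary sequence. In particular, the value $3$ is taken along a whole arithmetic progression, which solves the problem of Friman and Nivasch. The first two statements also hold for $\imark(\{1\},D)$ whenever $D$ has an even element that is less than half of each of its odd elements (Theorem \ref{thm_blocks}). On the other hand, bounded gaps fail in a family of games that includes $\imark(\{1\},\{3,7\})$ (Theorem \ref{thm_gaps}).

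None of the proofs relies on a computer.

\section{The splitting technique}

Our route to multiplication is the following theorem of B\`es \cite{Bes} (see also the account in \cite[Section 1]{HS}). It strengthens Villemaire's theorem \cite{Vil} that $V_k$ and $V_l$ together define multiplication.

\begin{theorem}[B\`es]\label{thm_bes}
Let $k,l\ge2$ be multiplicatively independent, meaning that $k^a\ne l^b$ for all $a,b\ge1$. Let $Z\subseteq\N$ be $l$-automatic and not eventually periodic. Then multiplication is definable from $V_k$ and $Z$.
\end{theorem}

In order to apply it, we have to define a function $V_p$ exactly, using a sequence that we understand only in part. We now show that it is enough to understand the sequence on two arithmetic progressions and their images under an affine map.

By a \emph{progression} we mean a set $u+L\N$ with $u,L\ge1$, and $L$ is its \emph{difference}. For a prime $p$, let $v_p(n)$ be the exponent of $p$ in $n$.

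\begin{definition}
A set $X\subseteq\N$ \emph{splits at} the prime $p$ if there are progressions $A_0,A_1$, a positive integer $Q$ not divisible by $p$, and a map $T(n)=kn+c$, where $k>1$ is a power of $p$ and $c\in\N$, such that:
\begin{itemize}
\item the differences of $A_0$ and $A_1$ divide $Qp^s$ for some $s$;
\item some element of $A_0$ is congruent modulo $Q$ to some element of $A_1$;
\item for all $i\ge0$ we have $T^i(A_1)\subseteq X$ and $T^i(A_0)\cap X=\emptyset$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem_split}
If $X$ splits at $p$, then $V_p$ is definable from $X$.
\end{lemma}

\begin{proof}
The injection $n\mapsto(k-1)n+c$ turns $T$ into multiplication by $k$. Replacing $X,A_0,A_1$ by their images, and $Q$ by $(k-1)Q$, we may assume that $c=0$. Choose $u_0\in A_0$ and $u_1\in A_1$ with $u_0\equiv u_1\pmod Q$. Replacing $k$ by one of its powers, we may also assume that $k\equiv1\pmod Q$, that $k>u_0,u_1$, and that both differences divide $Qk$. Then $A_\varepsilon$ contains every positive integer congruent to $u_\varepsilon$ modulo $Qk$. Write $k=p^\ell$ and $v=v_p$.

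For positive $n,n'$ with $\gcd(n,Q)=1$, let $R(n,n')$ be the following statement:
\begin{quote}
There is a $j$, $1\le j\le Qk^2$, such that $jn\equiv u_1\pmod Q$ and $jn+hQn'\in X$ for all $1\le h\le k^2$.
\end{quote}
Since $j$ and $h$ range over fixed finite sets, $R$ is definable from $X$.

We claim that $R(n,n')$ holds if $v(n')\ge v(n)+2\ell$. Write $p^en=k^iz$ with $0\le e<\ell$ and $p\nmid z$. Since $z$ is coprime to $Qk$, there is $1\le j_0\le Qk$ with $j_0z\equiv u_1\pmod{Qk}$. Let $j=j_0p^e$. Then $jn\equiv u_1\pmod Q$. Furthermore, $k^{i+1}$ divides $n'$, so $jn+hQn'\in k^iA_1\subseteq X$ for every $h\ge1$.

We next claim that $R(n,n')$ fails if $v(n)\ge v(n')+2\ell$. This time write $p^en'=k^iz$ with $0\le e<\ell$ and $p\nmid z$, so that $k^{i+1}$ divides $n$. Choose $1\le h_0\le k$ with $h_0Qz\equiv u_0\pmod k$, and let $h=h_0p^e$. If $jn\equiv u_1\pmod Q$, then $jn+hQn'=k^iw$, where $w\equiv u_0\pmod k$ and $w\equiv u_1\equiv u_0\pmod Q$. Hence $w\in A_0$ and $jn+hQn'\notin X$.

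The two claims imply that, for $n$ coprime to $Q$,
\[
v(n')\ge v(n)\quad\Longleftrightarrow\quad R(k^2n,\,n'+tn)\text{ for some }0\le t<k^4 .
\]
Indeed, if $v(n')\ge v(n)$, then some such $t$ gives $v(n'+tn)\ge v(n)+4\ell$, and the first claim applies. Conversely, by the second claim the right-hand side implies $v(n'+tn)>v(n)$, and so $v(n')\ge v(n)$.

Now the powers of $p$ are the positive $n$ coprime to $Q$ for which no $1\le n'<n$ has $v(n')\ge v(n)$. Finally, $V_p(n')$ is the largest power $n$ of $p$ with $v(n')\ge v(n)$.
\end{proof}

\section{\boldmath Undecidability in $\imark(\{1\},\{2,d\})$}

This section is devoted to our main result.

\begin{theorem}\label{thm_main}
Let $d\ge3$, and let $\G$ be the Grundy function of $\imark(\{1\},\{2,d\})$.
\begin{enumerate}
\item If $d$ is a power of $2$, then $\G$ is $2$-automatic, and the first-order theory of $(\N,+,\G)$ is decidable.
\item Otherwise, multiplication is definable from $\G$, and this theory is undecidable.
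\item Multiplication is definable from the set of $P$-positions if and only if $d=3$.
\end{enumerate}
\end{theorem}

We begin with $d\ge4$, where the $P$-positions can be described completely, and leave $d=3$ for last. Following \cite{NR}, we call a positive position with no division followers a \emph{bottleneck}. A bottleneck $n$ has value $1$ if $n-1$ is $P$, and value $0$ otherwise.

Let $g(n)=1$ if $\G(n)=1$, and let $g(n)=0$ otherwise. Let $X=\{n:g(n)=1\}$. A position and one of its followers are never both in $X$. Moreover:

\begin{observation}\label{obs_one}
If $n-1$ is $P$, then $n\in X$ if and only if no division follower of $n$ is in $X$.
\end{observation}

For $d\ge4$, the values of $0,1,2,3,4$ are $0,1,0,1,2$. The first part of the next lemma is a multiplicative form of the ``$\mathcal P$-to-$\mathcal P$ principle'' of Larsson, Saha, and Yokoo \cite{LSY}.

\begin{lemma}\label{lem_diag}
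Let $d\ge4$. If $n-1$, $2n-1$, $dn-1$, $2dn-1$ are all $P$, then $g(2dn)=g(n)$. Furthermore, if $d\nmid 8$ and the positions $7$ and $2d-1$ are $P$, then $g(4d)=g(8d)=0$.
\end{lemma}

\begin{proof}
If $m\in X$ and $2dm-1$ is $P$, then $2m,dm\notin X$, and so $2dm\in X$. Taking $m=n$ settles the case $n\in X$. If $n\notin X$, then some division follower $m$ of $n$ is in $X$. Then $2dm$ equals $2n$ or $dn$, so it is in $X$. It is a follower of $2dn$, so $2dn\notin X$.

For the second statement, taking $m=1$ gives $2d\in X$, so $4d\notin X$. Also $\G(8)=\mex\{0,2\}=1$, so $8d\notin X$.
\end{proof}

\subsection{\boldmath Even $d$}

Let $d\ge4$ be even. All odd positions are bottlenecks, so a position $n\ge4$ is $P$ if and only if it is odd. In particular, the set of $P$-positions is eventually periodic.

Suppose $d$ is a power of $2$. For $w$ odd, $\G(2^aw)$ depends only on $a$ and on whether $w=1$, $w=3$, or $w\ge5$. In each case, for large $a$ it is a fixed function of the preceding $\log_2d$ terms, so it is eventually periodic in $a$. Hence $\G$ is $2$-automatic.

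\begin{lemma}\label{lem_even}
If $d$ is even and not a power of $2$, then multiplication is definable from $X$.
\end{lemma}

\begin{proof}
Write $d=2^cQ$ with $Q\ge3$ odd. If $w\ge5$ is odd and coprime to $Q$, then $g(2^aw)=a\bmod2$ by Observation \ref{obs_one}. Among the numbers $n\ge10$ with $n\equiv1\pmod Q$, let $A_0$ consist of the odd ones and $A_1$ of those congruent to $2$ modulo $4$. With $T(n)=4n$, this shows that $X$ splits at $2$. Hence $V_2$ is definable.

Let $Y$ be the set of even $n\ge6$ with $g(n)=g(2n)$. By Lemma \ref{lem_diag} we have $4d\in Y$, and an even $n\ge6$ is in $Y$ if and only if $2dn$ is. Every $n\in Y$ is divisible by $Q$, since otherwise $g(2n)=1-g(n)$. For $a\ge3$, let $y_a$ be the least element of $Y$ divisible by $2^a$. The elements of $Y$ divisible by $2^{a+c+1}$ are exactly $2d$ times those divisible by $2^a$, so $y_{a+c+1}=2dy_a$.

Thus $Z=\{y_a:a\ge3\}$ is a finite union of geometric progressions with ratio $2d$. It is $2d$-automatic and not eventually periodic, and it is definable from $V_2$ and $X$. Theorem \ref{thm_bes} completes the proof.
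\end{proof}

\subsection{\boldmath Odd $d\ge5$}

Call a position \emph{regular} if it is odd and $P$, or even and $N$.

\begin{lemma}\label{lem_outcomes}
Let $d\ge5$ be odd. For every odd $m\ge1$, the positions $m$ and $dm$ have opposite outcomes, and each of $dm+1$, $dm+2$ is irregular if and only if $m$ is $P$ and $4\mid dm+1$. All positions $n\ge4$ not of the form $dm$, $dm+1$, $dm+2$ with $m$ odd are regular.
\end{lemma}

\begin{proof}
We use induction on $n$, starting from the regular position $4$. Let $n\ge5$ be odd. If $d\nmid n$, then $n$ is a bottleneck, so it is regular exactly when $n-1$ is. If $n=dm$, then $n-1$ is $N$, so $n$ is $P$ exactly when $m$ is $N$.

Let $n\ge6$ be even. If $n-1$ is $P$, then $n$ is $N$, as the statement requires. Otherwise, there is an odd $P$-position $m$, necessarily $m\ge5$, such that $n=dm+1$, or else $n=dm+3$ and $4\mid dm+1$. Then $d\nmid n$, and $n/2$ is congruent modulo $d$ to $(d+1)/2$ or $(d+3)/2$. These residues lie in $[3,d-1]$, so $n/2$ is regular. Hence $n$ is $P$ if and only if $4\mid n$, and this does not happen in the case $n=dm+3$.
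\end{proof}

For $n\ge d$, the outcome of $n$ is thus determined by $n\bmod d$, by $\lfloor n/d\rfloor\bmod 4$, and by the outcome of $\lfloor n/d\rfloor$. Hence the set of $P$-positions is $d$-automatic. It is not eventually periodic. Indeed, given $L$, write $L=L_1L_2$ with $L_1\mid d^j$ for some $j$ and $\gcd(L_2,d)=1$. There are arbitrarily large odd $m,m'\equiv-1\pmod d$ with $m\equiv dm'\pmod{L_2}$. Both are $P$, so $d^jm$ and $d^{j+1}m'$ have opposite outcomes, although they are congruent modulo $L$.

We will use three consequences of Lemma \ref{lem_outcomes}:
\begin{enumerate}
\item[(i)] An odd $w\ge5$ with $d\nmid w$ is $P$, provided that $w\not\equiv2\pmod d$ or $w\equiv3\pmod4$.
\item[(ii)] An even $n\ge6$ with $n\not\equiv0,1\pmod d$ satisfies $g(n)=1-g(n/2)$, provided that $n\not\equiv3\pmod d$ or $4\mid n$.
\item[(iii)] If $m$ is $P$ and $4\mid dm-1$, then $g(dm+1)=g(dm-1)$.
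\end{enumerate}
Here (ii) follows from (i), applied to $n-1$, and Observation \ref{obs_one}. In (iii), the division followers of $dm$ and $dm+1$ are $m$ and $(dm+1)/2$, respectively. Both are $P$, so $g(dm)=1-g(dm-1)$ and $g(dm+1)=1-g(dm)$.

\begin{lemma}\label{lem_odd}
If $d\ge7$ is odd, then multiplication is definable from $\G$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm_bes}, with $Z$ the set of $P$-positions, it is enough to show that $X$ splits at $2$. For $a\ge1$ consider the progression
\[
B_a=\{2^aw:\ w\ge7,\ w\equiv3\ (\mathrm{mod}\ 4),\ 2^aw\equiv-1\ (\mathrm{mod}\ d)\}.
\]
The residue of $w$ modulo $d$ depends only on $a$. Call $a$ \emph{good} if $2w\not\equiv3$ and $2^jw\not\equiv1\pmod d$ for all $1\le j\le a$. By (i) and (ii), if $a$ is good then $g$ equals $a\bmod2$ throughout $B_a$.

Suppose first that no power of $2$ is congruent to $-1$ modulo $d$. Then $2^jw\not\equiv1$ for every $j$, and $a$ is good unless $d\mid3\cdot2^{a-1}+1$. Take $A_1=B_1$, and take $A_0=B_2$ if $d\ne7$ and $A_0=B_4$ if $d=7$. By (ii), $X$ splits at $2$ with $T(n)=4n$ and $Q=d$.

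Otherwise, let $\ell\ge1$ be minimal with $2^\ell\equiv-1\pmod d$, and write $2^\ell=dq-1$. Then $\ell\ge3$, and $2^j\not\equiv1\pmod d$ for $1\le j\le\ell$. Both $\ell$ and $\ell-1$ are good, since they give $w\equiv1$ and $w\equiv2$, respectively. Choose $\mu$ so that neither $\mu$ nor $q-\mu$ is congruent to $0$ or $2$ modulo $d$. Let $C$ be the set of multiples of $4$ of the form $dm-1$, where $m\ge5$ and $m\equiv\mu$ or $q-\mu\pmod d$.

Let $U(n)=2^\ell(n+2)$. For $n=dm-1\in C$ we have $U(n)=d(2^\ell m+q)-1$ and $2^\ell m+q\equiv q-m\pmod d$, so $U(n)\in C$. By (i) the position $m$ is $P$, so $g(n+2)=g(n)$ by (iii). Applying (ii) $\ell$ times gives $g(U(n))\equiv g(n)+\ell\pmod2$. Hence $T=U^2$ preserves $g$ on $C$. Now take the elements of $B_\ell\cap C$, and those of $B_{\ell-1}\cap C$, that are congruent to $d\mu-1$ modulo $Q=d^2$. These are two progressions on which $g$ takes opposite constant values, so $X$ splits at $2$.
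\end{proof}

\begin{lemma}\label{lem_five}
If $d=5$, then multiplication is definable from $\G$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem_outcomes}, the set of $P$-positions splits at $5$, with $A_1=9+10\N$, $A_0=5A_1$, $T(n)=25n$, and $Q=2$. Hence $V_5$ is definable.

We first show that, for every odd multiple $M$ of $25$,
\begin{equation}\label{eq_five}
g(M-1)=\begin{cases}1&\text{if }M\equiv7\pmod8,\\0&\text{if }M\equiv3,5\pmod8\text{ or }M\equiv1\pmod{16}.\end{cases}
\end{equation}
Let $w=(M-1)/2$, so $w\equiv2\pmod5$. By (ii), $g(M-1)=1-g(w)$. If $M\equiv7\pmod8$, then $w$ is $P$ by (i). If $M\equiv3\pmod8$, then $M/5\equiv7\pmod8$, so $w'=(M/5-1)/2$ is $P$ by (i). Then $w-1=5w'+1$ is a multiple of $4$, so it is $P$, and $g(w)=1$. If $M\equiv1\pmod4$, then (ii) gives $g(M-1)=g(z)$, where $z=w/2\equiv1\pmod5$. For $M\equiv5\pmod8$ the position $z$ is odd, so it is $P$. For $M\equiv1\pmod{16}$ we have $4\mid z$ and $z=5z'+1$ with $z'\equiv11\pmod{20}$, so $z'$ is $P$ and again $z$ is $P$. This proves (\ref{eq_five}).

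Let $Y$ be the set of positive multiples $n$ of $10$ with $g(n)=g(2n)$. All positions in $9+10\N$ are $P$, and so is $7$. By Lemma \ref{lem_diag}, $20\in Y$, and a positive multiple $n$ of $10$ is in $Y$ if and only if $10n$ is.

We claim that every element of $Y$ divisible by $5^6$ is divisible by $4$. Suppose instead that $2M\in Y$, where $M$ is an odd multiple of $5^6$. Then $g(2M)=g(4M)=0$. Observation \ref{obs_one} at $4M$ gives $g(4M/5)=1$, so $g(2M/5)=0$. The same observation at $2M$ now gives $g(M)=1$. Therefore $M$, $M/25$, and $M/625$ are $N$, and $M\not\equiv7\pmod8$ by (\ref{eq_five}). Since $25\equiv9\pmod{16}$, some $M'\in\{M/25,M/625\}$ falls under the second case of (\ref{eq_five}). Its follower $M'/5$ is $P$, so $g(M')=1$ and $g(2M')=0$.

Now, if an odd $u$ is $N$ and $g(2u)=0$, then $5u$ is $P$, so $g(10u)=1$. Consequently $25u$ is $N$ and $g(50u)=0$. Starting from $u=M'$, we may therefore take $u=M/25$, and obtain $g(2M/5)=1$. This contradiction proves the claim.

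For $b\ge6$, let $y_b$ be the least element of $Y$ divisible by $5^b$. By the claim, $y_{b+1}=10y_b$. So $\{y_b:b\ge6\}$ is definable, $10$-automatic, and not eventually periodic, and Theorem \ref{thm_bes} applies.
\end{proof}

\subsection{\boldmath The case $d=3$}\label{sec_three}

Here we have no complete description of the $P$-positions. Instead, we find progressions on which the rules force the outcome. The bottlenecks are the positions congruent to $1$ or $5$ modulo $6$.

\begin{lemma}\label{lem_rules}
In $\imark(\{1\},\{2,3\})$ the following hold for every $k\ge1$.
\begin{enumerate}
\item[(a)] $12k+2$ is $N$.
\item[(b)] $12k+3$ is $P$ if and only if $4k+1$ is $N$.
\item[(c)] $12k+4$ is $P$ if and only if $4k+1$ is $P$ and $6k+2$ is $N$.
\item[(d)] If $12k+6$ is $P$, then $12k+4$ and $2k+1$ are $P$.
\item[(e)] If $12k+8$ is $P$, then $3k+2$ is $P$.
\item[(f)] $12k+10$ is $P$ if and only if $4k+3$ and $6k+4$ are $P$.
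\end{enumerate}
\end{lemma}

\begin{proof}
If $12k+2$ were $P$, then the bottlenecks $12k+1$ and $6k+1$ would be $N$, so $12k$ and its follower $6k$ would both be $P$. This proves (a), and (b) and (c) follow in turn.

If $12k+6$ is $P$, then the bottleneck $12k+5$ is $N$, so $12k+4$ is $P$. Thus $6k+3$ and $6k+2$ are both $N$, and the remaining follower $2k+1$ of $6k+3$ is $P$. This proves (d). Likewise, if $12k+8$ is $P$, then $12k+6$ is $P$, so $6k+4$ and $6k+3$ are both $N$, and $3k+2$ is $P$. This proves (e).

Finally, $12k+10$ is $P$ if and only if $12k+9$ is $N$ and $6k+4$ is $P$. When $6k+4$ is $P$, the position $12k+8$ is $N$, so $12k+9$ is $N$ exactly when $4k+3$ is $P$.
\end{proof}

\begin{observation}\label{obs_maps}
Let $w\ge5$ be odd.
\begin{enumerate}
\item[(1)] If $w$ is $N$, then $3w+2$ is $P$.
\item[(2)] If $w$ is $P$ and $w\equiv1\pmod8$, then $3w+2$ is $N$.
\item[(3)] If $w$ is $P$ and $w\equiv5\pmod6$, then $2w+1$ is $P$, and it is again $5$ modulo $6$.
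\end{enumerate}
\end{observation}

Indeed, in each case the new position is a bottleneck. In (1), $3w+1$ is $N$ by (c) or (f). In (2), $3w+1$ is $P$ by (c) and (a). In (3), $2w$ is $N$.

\begin{lemma}\label{lem_forced}
Every position in $127+108\N$ is $P$.
\end{lemma}

\begin{proof}
These positions are the bottlenecks $108j+19$, $j\ge1$. Suppose that $108j+18$ is $P$. By (d) and (c) with $k=9j+1$, the positions $18j+3$ and $36j+5$ are $P$. Hence their followers $18j+2$, $6j+1$, and $36j+4$ are $N$. By (c) with $k=3j$, the position $12j+1$ is $N$. As $6j+1$ and $12j+1$ are bottlenecks, $6j$ and $12j$ are both $P$, which is impossible.
\end{proof}

\begin{definition}
A \emph{key} is a position $m\ge7$ with $m\equiv3\pmod4$, such that $m$ is $P$ and $2m-1$ is $N$.
\end{definition}

\begin{lemma}\label{lem_keys}
Every position in the progression $K=82487+2^53^7\N$ is a key.
\end{lemma}

\begin{proof}
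If $q\ge5$ is an odd $P$-position, then $3q$ is $N$, so $9q+2$, $18q+5$, and $36q+11$ are $P$ by Observation \ref{obs_maps}. Let $q\in127+108\N$. Applying this fact to $q$, and then to $18q+5$, shows that $m=648q+191$ is $P$. On the other hand, $2m-1=3(432q+127)$ is $N$, because $432q+127$ is $P$ by Lemma \ref{lem_forced}. These numbers $m$ form the progression $K$.
\end{proof}

A single key determines the outcomes of infinitely many positions.

\begin{lemma}\label{lem_quadrant}
Let $m$ be a key, and let $a,b\ge1$. Then $2^a3^bm-1$ is $P$ if and only if $b$ is odd, and $2^a3^bm$ is $P$ if and only if $a$ and $b$ are both even.
\end{lemma}

\begin{proof}
Let $m_b=3^bm$ for $b\ge0$. We claim that the outcomes of $m_b$ and $2m_b-1$ are $P,N$ for $b$ even, and $N,P$ for $b$ odd. For $b=0$ this is the definition of a key. Note that $2m_{b+1}-1=3(2m_b-1)+2$. The step from even $b$ follows from Observation \ref{obs_maps}(1). For odd $b$ we have $m_b\equiv1\pmod4$, so the step follows from Lemma \ref{lem_rules}(b) and Observation \ref{obs_maps}(2).

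Let $b$ be odd. By Observation \ref{obs_maps}(3), $2^am_b-1$ is $P$ for all $a\ge1$, and so $2^am_b$ is $N$.

Let $b\ge2$ be even. The bottleneck $2m_b-1$ is $N$, so $2m_b-2$ is $P$. Apply Lemma \ref{lem_rules}(f) with $6k+4=2^am_b-2$. Here $4k+3=2^{a+1}m_{b-1}-1$ is $P$ by the previous paragraph. By induction, $2^am_b-2$ is $P$ for all $a\ge1$, and so $2^am_b-1$ is $N$. The position $2^am_{b-1}$ is also $N$. Hence $2^am_b$ and its third follower $2^{a-1}m_b$ have opposite outcomes, and the lemma follows since $m_b$ is $P$.
\end{proof}

\begin{lemma}\label{lem_two}
The set of $P$-positions splits at $2$.
\end{lemma}

\begin{proof}
Let $T(n)=2n+1$ and $m\in K$. By Lemma \ref{lem_quadrant}, all the positions $T^i(18m-1)=2^{i+1}3^2m-1$ are $N$. By the same lemma $24m$ is $N$, so $24m+1$ is $P$. Then, by Observation \ref{obs_maps}, $72m+5$ is $N$, $216m+17$ is $P$, and all the positions $T^i(216m+17)=18\cdot2^i(12m+1)-1$ are $P$.

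Let $m_0=82487$, which is not divisible by $3$. Since $2$ is a primitive root modulo $3^8$, there is an $s\ge0$ with $2^s(12m_0+1)\equiv m_0\pmod{3^8}$. We can therefore take $A_0=18K-1$, $A_1=T^s(216K+17)$, and $Q=3^{10}$.
\end{proof}

\begin{lemma}\label{lem_three}
If $w\equiv81\pmod{128}$, then $w$ and $3^{10}w+728$ have the same outcome. Furthermore, the set of $P$-positions splits at $3$.
\end{lemma}

\begin{proof}
First, if $n\equiv2\pmod3$, $v_2(n)$ is odd, and $n$ is not a power of $2$, then $n$ is $N$. For $v_2(n)=1$ this is Lemma \ref{lem_rules}(a), and part (e) gives the step from $n/4$ to $n$.

Let $w\ge81$ be odd. If $v_2(3w-1)\in\{1,3,5\}$, then $3w-1$ is $N$, so $w$ and $3w$ have opposite outcomes. If $v_2(3w+1)\in\{2,4,6\}$, then $w\equiv1\pmod4$ and $(3w+1)/2$ is $N$. By Lemma \ref{lem_rules}(c), $3w+1$ then has the outcome of $w$, so $w$ and $3w+2$ have opposite outcomes.

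Starting from $w\equiv81\pmod{128}$, apply $w\mapsto3w$ four times, and then $w\mapsto3w+2$ six times. Table \ref{table_cycle} shows that each of these ten steps reverses the outcome. Their composition is $T(w)=3^{10}w+728$, which is again $81$ modulo $128$.

\begin{table}
\centering
\begin{tabular}{c|cccc|cccccc|c}
step&\multicolumn{4}{c|}{$w\mapsto3w$}&\multicolumn{6}{c|}{$w\mapsto3w+2$}&end\\\hline
$w\bmod128$&81&115&89&11&33&101&49&21&65&69&81\\
$v_2(3w-1)$&1&3&1&5&&&&&&&\\
$v_2(3w+1)$&&&&&2&4&2&6&2&4&
\end{tabular}
\caption{\label{table_cycle}A cycle of ten outcome-reversing steps in $\imark(\{1\},\{2,3\})$. Each column shows $w$ before the step.}
\end{table}

For $q\in127+108\N$, the position $3q$ is $N$ and $9q+2$ is $P$. So $381+4\cdot3^4\N$ consists of $N$-positions, and $1145+4\cdot3^5\N$ consists of $P$-positions. Since $381\equiv1145\equiv81\pmod4$, both progressions meet $81+128\N$. Let $A_0$ and $A_1$ be the two intersections, and let $Q=128$.
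\end{proof}

By Lemmas \ref{lem_split}, \ref{lem_two}, and \ref{lem_three}, both $V_2$ and $V_3$ are definable from the $P$-positions of $\imark(\{1\},\{2,3\})$. Hence so is multiplication, by Theorem \ref{thm_bes} with $Z$ the set of powers of $3$. For $d\ge4$ we saw that the set of $P$-positions is automatic, so its theory is decidable and it does not define multiplication. Together with Lemmas \ref{lem_even}, \ref{lem_odd}, and \ref{lem_five} and the case of powers of $2$, this completes the proof of Theorem \ref{thm_main}.

\section{Blocks that occur with bounded gaps}

We now consider the games $\imark(\{1\},D)$ of the following two kinds. To each we attach a sequence $H(1),H(2),\ldots$.

In the first kind, $D$ contains an even number $e$, and every odd element of $D$ exceeds $2e$. This includes $D=\{2,d\}$ for all $d\ge4$. Let $H(1)=0$, and for $r\ge2$ let $H(r)$ be the mex of the values of $H$ on the followers of $r$.

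In the second kind, $D=\{2,3\}$. Define four sequences $H_{a,b}$, with indices taken modulo $2$. Let $H_{0,0}(1)=1$, let the other three sequences start with $0$, and for $r\ge2$ let
\[
H_{a,b}(r)=\mex\{H_{a,b}(r-1),\ H_{a-1,b}(r/2),\ H_{a,b-1}(r/3)\},
\]
where terms with a non-integer argument are omitted. See Table \ref{table_H}. Let $H=H_{1,1}$.

\begin{table}
\centering
\begin{tabular}{c|cccccc}
$r$&1&2&3&4&5&6\\\hline
$H_{0,0}$&1&2&1&0&1&0\\
$H_{1,0}$&0&2&1&0&1&0\\
$H_{0,1}$&0&1&0&2&0&1\\
$H_{1,1}$&0&1&2&0&1&3
\end{tabular}
\caption{\label{table_H}The first terms of the sequences $H_{a,b}$.}
\end{table}

\begin{theorem}\label{thm_blocks}
In every game of these two kinds, every progression contains a progression on which $\G$ is constant. Moreover, for a finite block $B$ of values the following are equivalent:
\begin{enumerate}
\item $B$ occurs in $\G$ with bounded gaps;
\item $B$ occurs in $H$;
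\item $B$ occurs in $\G$ starting at every element of some progression.
\end{enumerate}
In $\imark(\{1\},\{2,3\})$ the value $3$ occurs with bounded gaps. Specifically, $\G(17817198+2^83^{10}t)=3$ for all $t\in\N$.
\end{theorem}

The theorem rests on the following lemma.

\begin{lemma}\label{lem_copies}
In these games, for all $R,L\ge1$ there is a progression of multiples $M$ of $L$ such that $\G(M+r)=H(r)$ for all $1\le r\le R$.
\end{lemma}

\begin{proof}
For a game of the first kind, let $\Lambda$ be the product of the elements of $D$, and let $M$ be a positive multiple of $\Lambda^3$. Then $M/e-1$ is a bottleneck, so $M/e-1$ or $M/e-2$ is $P$. Hence one of the even positions $M-e$, $M-2e$ is $N$. By the assumption on $D$, all odd positions in $[M-2e,M+1]$ are bottlenecks. So the outcomes alternate from that $N$-position up to $M+1$, and $\G(M+1)=0$. Each $d\in D$ divides $M+r$ exactly when it divides $r$. By induction on $r$ we get $\G(M+r)=H(r)$ whenever $\Lambda^{r+2}\mid M$. Take the positive multiples of $L\Lambda^{R+2}$.

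For $D=\{2,3\}$, let $m$ be a key. We have
\begin{equation}\label{eq_H}
\G(2^a3^bm+r)=H_{a,b}(r)\qquad\text{for }1\le r<\min\{2^a,3^b\}.
\end{equation}
For $r=1$ this follows from Lemma \ref{lem_quadrant}, since $2^a3^bm+1$ is a bottleneck. For $r\ge2$, the followers correspond to the triples $(a,b,r-1)$, $(a-1,b,r/2)$, and $(a,b-1,r/3)$, whenever these are integral. Each of them satisfies the inequality in (\ref{eq_H}), so the formula follows by induction on $r$. Now fix $a$ and $b$ odd and large, and let $m$ range over the elements of $K$ divisible by the largest factor of $L$ coprime to $6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_blocks}]
Given a progression $u+L\N$, apply Lemma \ref{lem_copies} with $R=u$. The numbers $M+u$ form a subprogression on which $\G$ equals $H(u)$.

The lemma shows that arbitrarily long prefixes of $H$ occur in $\G$, so condition 1 implies condition 2. It also shows that condition 2 implies condition 3, which clearly implies condition 1.

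Finally, by (\ref{eq_H}) with $a=b=3$ and $r=6$, we have $\G(216m+6)=H_{1,1}(6)=3$ for all $m\in K$. This is the stated progression.
\end{proof}

\section{\boldmath $\imark$ games with unbounded gaps}

Bounded gaps are not a general feature of games with two divisors.

\begin{theorem}\label{thm_gaps}
Let $d_1\equiv d_2\equiv3\pmod4$ and $d_1<d_2<3d_1$. Then the Grundy sequence of $\imark(\{1\},\{d_1,d_2\})$ contains arbitrarily long blocks $0,1,0,1,\ldots$. Hence neither $2$ nor $3$ occurs with bounded gaps.
\end{theorem}

\begin{proof}
Let $h_i=(d_i-1)/2$, which is odd, and let $n_{a,b}=(3d_1^ad_2^b-1)/2$. For $a,b\ge1$ we have
\[
n_{a,b}=d_1n_{a-1,b}+h_1=d_2n_{a,b-1}+h_2 .
\]
Since $h_2<h_1+d_1$, the position $n_{a,b}-j$ is a bottleneck for every even $j$ with $0\le j<h_2$. If $n_{a-1,b}$ or $n_{a,b-1}$ is $P$, then $n_{a,b}-h_i$ is $N$ for some $i$. The outcomes alternate from there up to $n_{a,b}$, so $n_{a,b}$ is $P$.

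Below $2d_1$ every division move leads to the $N$-position $1$, so the even positions in this range are $P$. One of them is $n_{1,0}=d_1+h_1$. Hence $n_{a,b}$ is $P$ for all $a,b\ge1$.

We now show by induction on $r$ that $\G(n_{a,b}+r)=r\bmod2$ whenever $a,b>r\ge0$. The case $r=0$ was just proved. For $r\ge1$, a division follower of $n_{a,b}+r$ has the form $n_{a-1,b}+r'$ or $n_{a,b-1}+r'$, where $r=d_ir'-h_i$. Then $1\le r'<r$, and $r'$ and $r$ have opposite parities. So all followers of $n_{a,b}+r$ have value $(r-1)\bmod2$, as required.
\end{proof}

\section{Concluding remarks}

The games of Theorem \ref{thm_main} are solved in the algorithmic sense by \cite{NR}. Our undecidability result concerns quantified statements about their values. It shows that, unless $d$ is a power of $2$, the algorithm cannot be replaced by a finite automaton reading the digits of $n$. The proof for $d=3$ in Section \ref{sec_three} never uses the outcome of position $0$, so it also applies to mis\`ere play.

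We have proved the dichotomy only when one of the two divisors is $2$. Is the theory of $\imark(\{1\},\{d_1,d_2\})$ undecidable whenever $d_1$ and $d_2$ are multiplicatively independent? Theorem \ref{thm_gaps} suggests that two odd divisors will need a different argument.

Two questions remain for $\imark(\{1\},\{2,3\})$. We made no attempt to find the optimal bound on the gaps between occurrences of $3$. And although the progressions on which $\G$ is constant meet every progression, we do not know whether finitely many of them can cover a set of density arbitrarily close to $1$. If they can, then each Grundy value has a natural density.

\end{document}
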